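\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ks}{\kappa^{*}}
\newcommand{\ko}{\kappa^{\circ}}
\newcommand{\mm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Real Arithmetic with Optimal Rewriting of\\ Non-Oscillating Elementary Expressions in One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how much precision must be lost in evaluating an elementary expression in one variable when the expression may first be rewritten. Expressions are built from arithmetic, roots, $\exp$, $\ln$, $\arctan$, and sine and cosine of bounded arguments. A rewriting is a loop-free program with the same operations, real constants and sign tests, executed in the standard model of relative errors. We define an extended condition number $\ks$ and prove that some rewriting loses at most $\log_2\ks(x)+O(1)$ bits, while every rewriting loses at least $\log_2\ks(x)-O(1)$ bits. Both bounds hold at every nonzero input with a nonzero value, once the requested precision is large enough. The constants depend on the program but not on $x$.

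Keshishzadeh and Groote used condition numbers to explain which single operations require recomputation, and left open a general scheme for rewriting expressions so that one pass suffices. In our setting such a rewriting exists, away from the finite nonzero boundary points of the domain, exactly when $\ks$ is bounded. A bounded condition number is not enough: $x-\sin x$ and $x^{\sqrt2}$ are counterexamples. We also show that in two variables an optimal rewriting need not exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

Exact real arithmetic evaluates an expression to a precision chosen by the user. In a top-down approach, the precisions of the intermediate results are derived from this request. The most convenient case is an evaluation in one pass: a request for $p$ bits is met by performing every operation once with $p+O(1)$ bits, whatever the input is. Otherwise the necessary precision depends on values that are not known in advance, and parts of the expression are recomputed.

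Keshishzadeh and Groote \cite{KG} give top-down procedures for the arithmetic operations, the square root, $\exp$, $\ln$, $\arctan$, $\sin$ and $\cos$. They argue that these procedures recompute only when they must, using the condition number $\kappa(x)=|xf'(x)/f(x)|$. The argument treats one operation at a time. As they point out, it does not carry over to whole expressions: the cancellation in $\sqrt{x+1}-\sqrt{x}$ disappears if we write $1/(\sqrt{x+1}+\sqrt{x})$. They use perturbation analysis to recognize such cases, remark that they know of no general scheme for the adjustment, and propose rewriting as future work.

Two questions arise. Does every expression have a best rewriting? Does the condition number say how good it is? Later tools search for rewritings heuristically \cite{Herbie} or assign precisions to a fixed expression \cite{YP}. The lower bounds against all formulas in \cite{DDH,DDHK} concern polynomials and linear algebra.

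In this article, we answer both questions for expressions in one variable in which sine and cosine have bounded arguments. Rewritings are finite programs that do not depend on $p$. Besides the operations of \cite{KG}, they may use $n$-th roots, real constants and sign tests. The answer to the first question is yes and the answer to the second is no. The right measure is an \emph{extended condition number} $\ks\geq1+\kappa$, obtained by perturbing the transcendental functions themselves while preserving their addition laws. Our main result, Theorem~\ref{thm:main}, says that for large $p$ the working precision
\[
p+\log_2\ks(x)\pm O(1)
\]
is sufficient for one rewriting and necessary for all of them. The upper bound holds for every $p$ if $x$ stays away from the finite nonzero boundary points of the domain. On such sets, one pass is therefore possible exactly when $\ks$ is bounded.

The order of magnitude of $\ks$ follows from a finite formula. For example, as $x\to0^+$ the best rewritings of $\tan x-\sin x$, of $x-\sin x$ and of $\sin(\tan x)-\tan(\sin x)$ lose $0$, $2\log_2\frac1x$ and $4\log_2\frac1x$ bits, up to additive constants. All three functions have bounded condition numbers there. We prove that the optimal rewriting exists; we do not give an effective procedure for finding it.

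\paragraph{Overview}
Section~\ref{sec:model} describes expressions and rewritings. Section~\ref{sec:sensitivity} introduces the perturbation analysis, and Section~\ref{sec:lower} derives the lower bound from it. We approximate Taylor remainders in Section~\ref{sec:remainders} and use them in Section~\ref{sec:local} to rewrite an expression near an end of its domain. Section~\ref{sec:global} contains the main theorem, its consequences for one-pass evaluation, and the counterexample in two variables. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}. Four auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Real Expressions: Operations \& Rewritings}\label{sec:model}

We consider the expressions of the grammar
\begin{equation}\label{eq:grammar}
\begin{aligned}
E::={}&x\mid c\mid -E\mid E\cdot E\mid \tfrac1E\mid E+E\mid \sqrt[n]{E}\mid e^E\mid\\
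&\ln(E)\mid\arctan(E)\mid\cos(E)\mid\sin(E),
\end{aligned}
\end{equation}
where $c\in\real$. Roots and logarithms are defined for positive operands. Each occurrence of sine or cosine carries a bound $M$ and is defined for operands in $(-M,M)$. Let $f$ be the function described by $E$. Relative errors are not meaningful at zero, so we take as the \emph{domain} of $E$ the open set
\[
U=\{x\neq0: \text{all operations of $E$ are defined at $x$, and } f(x)\neq0\}.
\]
We write $d(x)=\operatorname{dist}(x,\real\setminus U)/|x|\in(0,1]$ for the relative distance to its boundary.

\begin{definition}
A \emph{program} is a finite tree of instructions. An instruction applies an operation of \eqref{eq:grammar} to earlier results, branches on the sign ($<0$, $=0$, $>0$) of an earlier result, or returns an earlier result. A \emph{rewriting} of $E$ is a program that returns $f(x)$ for every $x\in U$ when it is executed exactly.
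\end{definition}

\begin{definition}
In an \emph{$\eps$-run} of a program, the input, the result of each operation and the returned value are multiplied by factors $1+\delta$. The real numbers $\delta$ are chosen independently, subject only to $|\delta|\leq\eps$. Negation, rational constants and sign tests are exact. A run at \emph{working precision} $q$ is a $2^{-q}$-run.
\end{definition}

This is the standard model of relative errors \cite{Higham}. Each operation is applied once, to the approximations delivered for its operands, and guarantees only a relative error. We do not count the work done inside the procedure for a single operation, and intermediate results need not be close to their exact values. Our upper bounds hold for all choices of the $\delta$, so they apply when every result is rounded to a rational number.

As in \cite{KG}, an output $z$ has \emph{precision} $p\in\nat$ if $|f(x)-z|<2^{-p}|z|$. By the relative error of $z$ we mean $|z/f(x)-1|$. A relative error of at most $2^{-p-2}$ gives precision $p$. For $p\geq1$, a relative error of at least $2^{1-p}$ excludes it.

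\begin{definition}
A program works \emph{in one pass} on $J\subseteq U$ if there is a constant $C$ such that, for all $x\in J$ and $p\in\nat$, every run at working precision $p+C$ is defined and has an output of precision $p$.
\end{definition}

\section{Sensitivity of Expressions to Perturbations in the Operations}\label{sec:sensitivity}

The condition number describes the effect of an error in the input. In this section we add errors in the transcendental operations, chosen so that no identity between expressions can detect them.

\subsection{Germs at the Ends of the Domain}

The real field with the exponential function and the restricted analytic functions is o-minimal \cite{DM}: each definable subset of $\real$ is a finite union of points and intervals. All our expressions are definable in this structure. Hence $U$ is a finite union of open intervals. We call their endpoints, approached from inside the interval, the \emph{ends} of $U$.

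Fix an end. Let $\HH$ be the set of germs there of all expressions that are defined near it. By o-minimality, each germ has a constant sign and a limit in $\real\cup\{\pm\infty\}$. Thus $\HH$ is a field of analytic germs, and it is closed under differentiation. We write $a\preceq b$ for $a=O(b)$ and $a\prec b$ for $a=o(b)$. If $a\preceq b\preceq a$, we write $a\asymp b$ and say that $a$ and $b$ have the same \emph{order}. Any two orders are comparable. A germ is \emph{infinitesimal} if $a\prec1$ and \emph{infinite} if $a\succ1$. The ring of bounded germs is denoted by $\BB$. We use $c$ and $C$ for small and large positive constants in estimates; they never depend on $x$ or $\eps$.

\subsection{Perturbation Analysis for Transcendental Operations}

Let $\xi\in\HH$, and let $\lambda:\HH\to\HH$ and $\mu:\BB\to\HH$ be $\rat$-linear maps that vanish on $\real$. By Lemma~\ref{lm:derivation}, there is a unique $\real$-linear derivation $D$ of $\HH$ such that $Dx=\xi$ and
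\begin{equation}\label{eq:rules}
\begin{aligned}
De^a&=e^a\,(Da+\lambda(a)), & D\ln u&=\frac{Du}{u}-\lambda(\ln u),\\
D\sin a&=\cos a\,(Da+\mu(a)), & D\arctan u&=\frac{Du}{1+u^2}-\mu(\arctan u),\\
D\cos a&=-\sin a\,(Da+\mu(a)).
\end{aligned}
\end{equation}
The essential point is that $Df$ depends only on the germ $f$ and not on the expression used to calculate it. By uniqueness, $D$ depends $\HH$-linearly on its data $(\xi,\lambda,\mu)$.

\begin{definition}
The derivation $D$ is \emph{admissible} if $\xi\preceq x$, $\lambda(a)\preceq a$ for all $a\in\HH$, and $\mu(a)\preceq a$ for all $a\in\BB$.
\end{definition}

The admissible derivation $x\frac{d}{dx}$, for which $\lambda=\mu=0$, gives the usual condition number. Finitely many others suffice for a given expression.

\begin{definition}
Nonzero germs $a_1,\dots,a_m$, each infinite or infinitesimal, are \emph{separated} if
$\sum_j\nu_ja_j\asymp\max\{|a_j|:\nu_j\neq0\}$ for every nonzero $\nu\in\rat^m$.
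\end{definition}

The \emph{exponents} of $E$ are the operands of its exponentials and the values of its logarithms. Its \emph{angles} are the operands of its sines and cosines and the values of its arctangents. By Lemma~\ref{lm:separated}, the $\rat$-span of the exponents has a separated basis modulo $\real$, and so has the span of the angles. For each member $a_j$ of either basis, the same lemma gives a $\rat$-linear map $\pi_j:\HH\to\rat$ with $\pi_j(a_j)=1$. This map vanishes on the other members of that basis, on $\real$, and on all $h\prec a_j$.

For a member of the first basis, let $D_j$ have the data $(0,\pi_j(\cdot)a_j,0)$. For a member of the second, let it have the data $(0,0,\pi_j(\cdot)a_j)$. Each $D_j$ is admissible, because $\pi_j(h)\neq0$ implies $a_j\preceq h$.

\begin{definition}\label{def:kappa}
The \emph{extended condition number} of a nonzero germ $f$ is
\[
\ks(f)=\Big|\frac{xf'}{f}\Big|+\ko(f),\qquad\text{where}\quad
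\ko(f)=1+\sum_j\Big|\frac{D_jf}{f}\Big|.
\]
\end{definition}

\begin{theorem}\label{thm:kappa}
Every admissible $D$ satisfies $Df/f\preceq\ks(f)$. If $Dx=0$, then $Df/f\preceq\ko(f)$. Consequently, the orders of $\ks(f)$ and $\ko(f)$ depend only on the germ $f$.
\end{theorem}

\begin{proof}
Put $e_j=\lambda(a_j)/a_j$ for members of the first basis and $e_j=\mu(a_j)/a_j$ for members of the second. These germs are bounded. The derivation $D-\xi\frac{d}{dx}-\sum_je_jD_j$ vanishes on $x$, and its two linear maps vanish on the exponents and the angles of $E$, respectively. By \eqref{eq:rules}, it vanishes on every sub-expression of $E$. This gives both bounds. Applying them to the derivations $D_j$ of another expression or another basis proves the last claim.
\end{proof}

To obtain a function $\ks(x)$ on $U$, we use Definition~\ref{def:kappa} on small disjoint neighbourhoods of the ends and put $\ks=1+\kappa$ elsewhere. This function is bounded on compact subsets of $U$. Different choices change it by a bounded factor.

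\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
$f(x)$ & End & Order of $\ks$\\
\hline
$\sqrt{x+1}-\sqrt{x}$,\quad $(1+1/x)^x$ & $+\infty$ & $1$\\
$\ln(1+x)$,\quad $1-\cos x$,\quad $\tan x-\sin x$ & $0^+$ & $1$\\
$e^x-\sum_{i<n}x^i/i!$\quad $(n\geq1)$ & $0^+$ & $x^{1-n}$\\
$x-\sin x$,\quad $1/x-\cot x$ & $0^+$ & $x^{-2}$\\
$\sin(\tan x)-\tan(\sin x)$ & $0^+$ & $x^{-4}$\\
$x^{\sqrt2}$ & $+\infty$ & $\ln x$\\
$e-(1+1/x)^x$ & $+\infty$ & $x$\\
$e^{2x}\big(\exp(e^{-x})-1-e^{-x}\big)$ & $+\infty$ & $e^x$\\
\hline
\end{tabular}
\caption{Extended condition numbers. In every row, $\kappa$ is bounded near the end.}\label{tab}
\end{table}

Table~\ref{tab} lists some examples. The only angle of $x-\sin x$ is $x$, and $D_1f=-x\cos x$ while $f\asymp x^3$. For $\tan x-\sin x$ we find instead $D_1f=x(\cos^{-2}x-\cos x)\asymp x^3\asymp f$. The exponents $\ln x$ and $\sqrt2\ln x$ of $x^{\sqrt2}=e^{\sqrt2\ln x}$ are separated, and they give $D_jf/f=\mp\sqrt2\ln x$.

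For $f=\sin(\tan x)-\tan(\sin x)\sim-x^7/30$, take $\xi=0$, $\lambda=0$ and $\mu(a)=a-\lim a$. Then $Df\sim-x^3$. From any other admissible derivation with $\xi=0$ we can subtract a bounded multiple of this one to obtain $\mu(x)=0$. What remains has $\mu(\sin x),\mu(\tan x)\preceq x^3$, so it contributes $O(x^3)$. Hence $\ks\asymp x^{-4}$. The expression as written amplifies errors by a factor of order $x^{-6}$.

\section{Unavoidable Loss of Precision}\label{sec:lower}

In this section we turn an admissible derivation into a run of an arbitrary program. The derivation alone does not suffice. For an infinite operand $a$, it changes $e^a$ by a relative amount $\lambda(a)$ that may be unbounded. We compensate for this by errors in the other operations.

\begin{theorem}\label{thm:lower}
Let $Q$ be a program whose exact execution returns $f\neq0$ near an end, and let $D$ be admissible with $Df/f\succ1$. There is $c>0$ with the following property. For every $x$ close enough to the end and every sufficiently small $\eps$, depending on $x$, some $\eps$-run of $Q$ has a relative error of at least $c\,\eps\,|Df/f|(x)$.
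\end{theorem}

\begin{proof}
Germs have constant signs, so near the end the exact execution follows one path of $Q$, and its results are germs in $\HH$.

Choose a $\rat$-linear complement $W$ of $\BB$ in $\HH$ and put $L(w+b)=\lambda(w)$ for $w\in W$ and $b\in\BB$. A nonzero $w\in W$ is infinite. Therefore
\begin{equation}\label{eq:L}
L(\BB)=0,\qquad L(a)\preceq a,\qquad \lambda(a)-L(a)\preceq1\qquad(a\in\HH).
\end{equation}
The map $\varphi=D+L$ is additive and vanishes on $\real$. For a small real number $s$, we replace every result $g$ on the path by $g(x)+s\varphi(g)(x)$. We claim that this is a run with errors $O(s)$.

For the input this follows from $\varphi(x)\preceq x$. Constants, negations and sums are reproduced exactly. So is every other operation whose result is the zero germ: either it is a product with a zero factor, or its operand is constant.

Consider a remaining operation, with result $g\neq0$. Let its \emph{defect} be $\varphi(g)$ minus the value that the ordinary chain rule would give from $\varphi$ of the operands. We show that the defect is $O(g)$.
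\begin{enumerate}
\item For products, inverses and roots, $D$ obeys the chain rule. The defect is a linear combination of $L(g)$ and germs $gL(a)/a$, where $a$ is an operand. It is $O(g)$ by \eqref{eq:L}.
\item For $g=e^a$, the defect is $g(\lambda(a)-L(a))+L(g)\preceq g$.
\item For $g=\ln u$, it is $L(g)-\lambda(g)-L(u)/u$. If $g$ is bounded, then $u$ is bounded and $L(u)=0$. Otherwise $L(u)/u\preceq1\prec g$.
\item For $g=\arctan u$, it is $-\mu(g)-L(u)/(1+u^2)$, and $|u|/(1+u^2)\leq|g|$.
\item For $g=\sin a$ or $g=\cos a$, the operand has a finite limit $a_0$. The defect is $O(\mu(a))$, and $\mu(a)=\mu(a-a_0)\preceq a-a_0$. Since the zeros of sine and cosine are simple, $a-a_0\preceq g$.
\end{enumerate}
For fixed $x$, the error $\delta$ needed at this operation is $s$ times the defect divided by $g$, plus $O_x(s^2)$. Thus $|\delta|\leq C|s|$ for all sufficiently small $s$, with $C$ independent of $x$ near the end. Nonzero results keep their signs and zero results stay zero, so the run follows the same path.

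Take $s=\eps/C$. The relative error of the output is $s|\varphi(f)/f|(x)$, and $\varphi(f)/f=Df/f+O(1)\sim Df/f$.
\end{proof}

\section{Approximating Taylor Remainders}\label{sec:remainders}

Our rewritings confine cancellation to a few standard functions. We call
\[
e^h-1,\qquad\ln(1+h),\qquad\tan h,\qquad\arctan h
\]
the \emph{transcendental basic functions}, and $\sqrt[n]{1+h}-1$ and $\tan(\frac1n\arctan h)$ the \emph{algebraic basic functions}. For a basic function $\psi$ and $N\geq2$, write
\[
\psi(h)=T_N(h)+h^NR_{\psi,N}(h),
\]
where $T_N$ is the Taylor polynomial of degree less than $N$. The remainder $R_{\psi,N}$ is analytic near zero.

\begin{theorem}\label{thm:remainder}
There is a program for $R=R_{\psi,N}$ with the following property. For an exactly given $h$ with $0<|h|\leq c$, and for $0\leq\eps\leq c$, every $\eps$-run returns $R(h)+\eta$, where:
\begin{enumerate}[i.]
\item $|\eta|\leq C\eps$ if $\psi$ is algebraic;
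\item $|\eta|\leq C\eps+C\min(\eps|h|^{1-N},|h|^N)$ if $\psi$ is transcendental.
\end{enumerate}
In both cases $|\eta|=O(\sqrt\eps)$, uniformly in $h$.
\end{theorem}

\begin{proof}
i. The value $z=\psi(h)$ satisfies $\Phi(h,z)=0$, where $\Phi$ is the polynomial $(1+z)^n-1-h$ or $\operatorname{Im}(1+iz)^n-h\operatorname{Re}(1+iz)^n$. The polynomial
$\Psi(h,z,t)=(\Phi(h,z)-\Phi(h,t))/(z-t)$ has the value $n$ at the origin, and
\[
R(h)=-\frac{\Phi(h,T_N(h))/h^N}{\Psi(h,\psi(h),T_N(h))}.
\]
The numerator is bounded near zero, so it is a polynomial in $h$. The defining formula of $\psi$ gives $\psi(h)$ with an absolute error $O(\eps)$. Hence the quotient is computed with an absolute error $O(\eps)$.

ii. We first obtain $\psi(h)$ with a relative error $O(\eps)$. This is immediate for $\arctan h$ and $\tan h=\sin h/\cos h$. For the other two functions we use the classical formulas \cite{Goldberg,Higham}
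\[
e^h-1=h\,\frac{u-1}{\ln u}\quad(u=e^h),\qquad
\ln(1+h)=h\,\frac{\ln u}{u-1}\quad(u=1+h),
\]
where the fraction is replaced by $1$ if the computed $u$ equals $1$. Each fraction is a smooth function of $u$ with value $1$ at $u=1$. It is evaluated with a relative error $O(\eps)$ at the computed $u$, which is within $O(\eps)$ of the exact one.

Since $\psi(h)$ and $T_N(h)$ are $O(h)$, the formula $A=(\psi(h)-T_N(h))/h^N$ now gives $R(h)$ with an error $O(\eps|h|^{1-N})$. Let $S$ be the Taylor polynomial of $R$ of degree less than $N$, and choose $B$ with $|R(h)-S(h)|\leq B|h|^N$. We return the median of $A$ and $S(h)\pm Bh^N$. If the last two numbers were exact, the error would be at most $\min(|A-R(h)|,2B|h|^N)$. Their errors change the median by $O(\eps)$.

The last claim follows because the product of the two entries of the minimum is $\eps|h|\leq\eps$.
\end{proof}

\begin{algorithm}
\caption{Remainder of a Transcendental Basic Function}\label{alg}
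\begin{algorithmic}[1]
\Require $0<|h|\leq c$
\Procedure{Remainder}{$h$}
\State $z\gets\psi(h)$ \Comment{relative error $O(\eps)$}
\State $A\gets(z-T_N(h))/h^N$
\State \Return the median of $S(h)-Bh^N$, $A$ and $S(h)+Bh^N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} summarizes the second case. The median has no effect on the first-order error. Its purpose is the bound $\eta^2=O(\eps)$, which will let us neglect second-order terms uniformly in the input.

\section{Approximating Expressions near an End}\label{sec:local}

Fix an end $\omega$. Put $y=|x|$ if $\omega=\pm\infty$, and $y=1/|x-\omega|$ otherwise. Then $\HH$ consists of the germs of expressions in $y$ as $y\to+\infty$, and $Dx=0$ is equivalent to $Dy=0$. In this section the programs receive $y$ exactly. We write $\ell_0=y$ and $\ell_{j+1}=\ln\ell_j$. A \emph{logarithmic monomial} is a finite product of rational powers of the $\ell_j$.

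\subsection{Asymptotic Scales}

We use a version of the asymptotic scales of \cite{RSSH}. Let $b_1,\dots,b_k\in\HH$ be positive infinite germs whose logarithms $g_r=\ln b_r$ satisfy $g_1\prec\dots\prec g_k$. A germ $h$ is \emph{$r$-small} if $h\preceq b_r^{-\gamma}$ for some $\gamma>0$. Put $K_0=\real$. Let $K_r$ be the smallest subfield of $\HH$ that contains $K_{r-1}$ and all real powers of $b_r$, and that contains $\psi(h)$ whenever $h\in K_r$ is $r$-small and $\psi$ is a transcendental basic function. It is then also closed in this sense under the algebraic basic functions.

\begin{definition}
The sequence $b_1,\dots,b_k$ is a \emph{scale} if $b_1=\ell_l$ for some $l$, all of $\ell_0,\dots,\ell_l$ occur in it, and $g_r\in K_{r-1}$ for $r\geq2$.
\end{definition}

In particular, $\ell_1,\dots,\ell_{l+1}$ occur among the $g_r$. By Lemma~\ref{lm:scale}, every germ lies in $K_k$ for some scale. By Lemma~\ref{lm:leading}, a nonzero $a\in K_r$ has the form
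\begin{equation}\label{eq:product}
a=c_0\,b_1^{\alpha_1}\cdots b_r^{\alpha_r}\,(1+h_1)\cdots(1+h_r),
\end{equation}
where $c_0\in\real\setminus\{0\}$ and $h_i\in K_i$ is $i$-small. The vector $\alpha$ is determined by the order of $a$.

\subsection{A Normal Form}

A \emph{system} is a finite list of formulas of three kinds. The list is ordered by level, and each formula refers only to earlier ones.
\begin{itemize}
\item A \emph{term} of level $r$ is $c_0\,b_1^{\alpha_1}\cdots b_r^{\alpha_r}u_1^{\pm1}\cdots u_t^{\pm1}$, where $c_0\neq0$ and the $u_i$ are units of level at most $r$. It is \emph{small} if $\alpha_r<0$.
\item A \emph{remainder} of level $r$ is $\rho=R_{\psi,N}(w)$, where $w$ is a small term of level $r$.
\item A \emph{unit} of level $r$ is $1+\sum_iw_i\rho^{n_i}$, where the $w_i$ are small terms of level $r$, $n_i\in\nat$, and $\rho$ is a remainder of level $r$ or the constant $1$.
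\end{itemize}
Units tend to $1$, so a term of level $r$ is small exactly when its value is $r$-small. Products and quotients of terms are again written as terms, by adding or subtracting the $\alpha_i$.

For a transcendental remainder $\rho=R_{\psi,N}(w)$, put $a_\rho=w$ if $\psi$ is $e^h-1$ or $\tan h$, and $a_\rho=\psi(w)$ otherwise. Thus $a_\rho\sim w$. We call $a_\rho$ an exponent of the system if $\psi$ is $e^h-1$ or $\ln(1+h)$, and an angle otherwise. The system is \emph{separated} if its exponents, listed once for each remainder, are separated, and the same holds for its angles.

\begin{theorem}\label{thm:normal}
Given finite sets $S_r\subset K_r\setminus\{0\}$ for $1\leq r\leq k$, there is a separated system in which every element of $S_r$ is the value of a term of level $r$.
\end{theorem}

\begin{proof}
We treat $r=k,k-1,\dots,1$ in turn. At each level we add finitely many germs to $S_{r-1}$; at level zero these are just constants. By the definition of $K_r$, the set $S_r$ lies at the top of a finite tower
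\[
F_0=K_{r-1}(b_r^\alpha:\alpha\in\real),\qquad F_j=F_{j-1}(\psi_j(h_j)),
\]
where $\psi_j$ is basic and $h_j\in F_{j-1}$ is nonzero and $r$-small. We attach an exponent or an angle to each transcendental step in the same way as to a remainder.

\smallskip\noindent\textbf{Separating the tower.}
Suppose a tower has separated exponents and separated angles, and $h$ is an $r$-small element of its top field $F$. We extend it to such a tower containing $\psi(h)$. Only transcendental $\psi$ need attention.

Let $\psi$ be $e^h-1$ or $\ln(1+h)$, and put $a=h$ or $a=\ln(1+h)$ accordingly. Let $V$ be the $\rat$-span of the existing exponents. For each of them, $a_j$ say, both $a_j$ and $e^{a_j}-1$ are $r$-small elements of $F$. Hence $V\subseteq F$, and for any $v\in V$ we can bring $e^v$ into the tower by algebraic steps. If $a\in V$, this completes the extension.

Otherwise Lemma~\ref{lm:separated} gives $v\in V$ such that the $r$-small germ $a'=a-v$ and the existing exponents are separated. We first adjoin $e^v$. If $a=h$, we then adjoin $e^{a'}-1$. If $a=\ln(1+h)$, we adjoin $a'=\ln(1+h')$, where $h'=(1+h)e^{-v}-1$. In both cases the new exponent is $a'$, and the new field contains $a$ and $e^a$.

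For $\tan$ and $\arctan$ we use the span of the angles. Here $a_j$ and $\tan a_j$ lie in $F$, algebraic steps provide $\tan(a_j/n)$, and the addition formula provides $\tan v$. The new step adjoins $\tan a'$ or $a'=\arctan\frac{h-\tan v}{1+h\tan v}$.

\smallskip\noindent\textbf{Descending the tower.}
Suppose we need terms for finitely many nonzero elements of $F_j$, where $j\geq1$. They are quotients of nonzero germs $A(\psi_j(h_j))$ with $A\in F_{j-1}[X]$. Put $T=T_N(h_j)\in F_{j-1}$ and $\rho=R_{\psi_j,N}(h_j)$. Then
\begin{equation}\label{eq:shift}
A(\psi_j(h_j))=A(T)+\sum_{i\geq1}\frac{A^{(i)}(T)}{i!}\,h_j^{Ni}\rho^i.
\end{equation}
The germs $T$ and $\rho$ are bounded. By \eqref{eq:product}, there is $\beta$, independent of $N$, such that $A(\psi_j(h_j))\succeq b_r^{-\beta}$ and $A^{(i)}(T)\preceq b_r^\beta$ for all our polynomials $A$. Since $h_j$ is $r$-small, a single large $N$ makes $A(T)\sim A(\psi_j(h_j))$ and makes all the germs
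\[
w_i=\frac{A^{(i)}(T)\,h_j^{Ni}}{i!\,A(T)}\in F_{j-1}
\]
$r$-small. Equality \eqref{eq:shift} becomes $A(\psi_j(h_j))=A(T)(1+\sum_iw_i\rho^i)$. It remains to find terms for $h_j$, the $A(T)$ and the nonzero $w_i$, all of which lie in $F_{j-1}$. Step $j$ has contributed just one remainder.

An element of $F_0$ is a quotient of sums $\sum_ic_ib_r^{\beta_i}$ with nonzero $c_i\in K_{r-1}$ and $\beta_1>\beta_2>\cdots$. Such a sum is $c_1b_r^{\beta_1}$ times the unit $1+\sum_{i>1}(c_i/c_1)b_r^{\beta_i-\beta_1}$. We add the $c_i$ to $S_{r-1}$.

Finally, a nonzero $r$-small $a\in K_r$ satisfies $\ln|a|\asymp g_r$. Exponents of different levels therefore have different orders, and their union is separated. The same holds for the angles.
\end{proof}

\subsection{Evaluating the Normal Form}

For a nonzero $f\in K_k$, put $\tau_1=g_2$ and $\tau_r=g_{r+1}/g_r$ for $2\leq r<k$. These are positive infinite elements of $K_r$. A \emph{system for $f$} is one given by Theorem~\ref{thm:normal} for $S_k=\{f\}$ and $S_r=\{\tau_r\}$, $r<k$. We evaluate it as follows.
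\begin{enumerate}
\item Compute $g_1=\ell_{l+1}$ by repeated logarithms.
\item Evaluate the formulas in order. Each occurrence of $b_r^\alpha$ is computed as $\exp(\alpha g_r)$, and is omitted if $\alpha=0$. Each remainder is computed once, by Theorem~\ref{thm:remainder}.
\item After level $1$, put $g_2=\tau_1$. After level $r\geq2$, put $g_{r+1}=g_r\tau_r$.
\end{enumerate}
To analyze this program, regard a remainder as a single operation $R_{\psi,N}(\hat w)+\eta_\rho$. Collect the $\eta_\rho$ and the errors $\delta$ of all other operations in a vector $\theta$ of independent variables. A hat denotes a computed value, as a function of $y$ and $\theta$.

\begin{theorem}\label{thm:robust}
There is $\theta_0>0$ such that the following holds for large $y$, uniformly for $\|\theta\|_\infty\leq\theta_0$. Computed small terms are nonzero and tend to zero as $y\to\infty$. Computed units lie in $[\frac12,2]$. The first and second derivatives with respect to $\theta$ of computed small terms and units are bounded.
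\end{theorem}

\begin{proof}
All limits in this proof are uniform in $\theta$, and ``derivatives'' means those of order one and two. Call a quantity \emph{$r$-moderate} if it is $O(e^{\gamma\hat g_r})$ for every $\gamma>0$. We use induction on the level, together with the following assertion:
\begin{equation}\label{eq:induction}
\begin{gathered}
\hat g_r\to\infty,\qquad \hat g_i=o(\hat g_r)\text{ for }i<r,\\
\text{the derivatives of $\ln\hat g_r$ are $r$-moderate}.
\end{gathered}
\end{equation}
For $r=1$, it follows from $\ln\hat\ell_{j+1}=\ln(1+\delta)+\ln\ln\hat\ell_j$, which shows that these derivatives are bounded. Assertion \eqref{eq:induction} for the levels up to $r$ implies that $\hat g_1,\dots,\hat g_r$ and their derivatives are $r$-moderate.

We go through the formulas of level $r$ in order. For a term $w$, the units in it have already been treated. Hence
\[
\ln|\hat w|=\sum_{i\leq r}\alpha_i(1+\delta_i)(1+\delta_i')\,\hat g_i+Z,
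\]
where $Z$ and its derivatives are bounded, and $\delta_i,\delta_i'$ are the errors in the constant $\alpha_i$ and in the product. Thus the derivatives of $\ln|\hat w|$ are $r$-moderate. Let $\alpha_s$ be the last nonzero entry of $\alpha$, if there is one, and let $\theta_0\leq\frac1{10}$. For large $y$, the number $\ln|\hat w|$ has the sign of $\alpha_s$ and an absolute value of at least $|\alpha_s|\hat g_s/2$.

For a small term this gives $|\hat w|\leq e^{-|\alpha_r|\hat g_r/2}$. Its derivatives are $\hat w$ times $r$-moderate quantities, so they tend to zero as well. It follows that a remainder and its derivatives are bounded. A unit then equals $1+O(\theta_0)+o(1)$ and has bounded derivatives. It lies in $[\frac12,2]$ if $\theta_0$ is small enough.

It remains to prove \eqref{eq:induction} for $r+1$. The last nonzero entry of $\alpha$ for $\tau_r$ is positive, so $\hat\tau_r\to+\infty$. For $r\geq2$ this gives $\hat g_{r+1}/\hat g_r\to\infty$. For $r=1$ we have $\hat g_2=\hat\tau_1\geq e^{\gamma\hat g_1}$ for some $\gamma>0$. In both cases the derivatives of $\ln\hat g_{r+1}$ are $r$-moderate, and hence $(r+1)$-moderate.
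\end{proof}

The derivatives at $\theta=0$ are related to the perturbation analysis of Section~\ref{sec:sensitivity}. Let $D$ have the data $(0,\lambda,\mu)$. By \eqref{eq:rules}, it obeys the ordinary chain rule at every step of the evaluation except the logarithms $\ell_j$, the exponentials $\exp(\alpha g_r)$ and the transcendental remainders. By induction along the program, every formula $a$ of the system satisfies
\begin{equation}\label{eq:chain}
Da=\sum_v e_v\,\frac{\partial\hat a}{\partial\theta_v}(y,0),
\end{equation}
with the following coefficients:
\begin{itemize}
\item $e_v=-\lambda(\ell_j)/\ell_j$ for the error in the logarithm $\ell_j$;
\item $e_v=\lambda(\alpha g_r)/(\alpha g_r)$ for the error in a product $\alpha g_r$, which is used only by the following exponential;
\item $e_v=\sigma\lambda(a_\rho)/w^N$ or $e_v=\sigma\mu(a_\rho)/w^N$ for the error $\eta_\rho$ of a transcendental remainder $\rho=R_{\psi,N}(w)$, according as $a_\rho$ is an exponent or an angle, where $\sigma\in\{e^w,\,1+\tan^2w,\,-1\}$;
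\item $e_v=0$ for all other errors.
\end{itemize}

\subsection{Functions with a Finite Nonzero Limit}

\begin{theorem}\label{thm:unit}
Let $f\asymp1$. For large $y$ and $\eps\leq c$, every $\eps$-run of the evaluation of a system for $f$ has a relative error of at most $C\eps\,\ko(f)$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:remainder} and~\ref{thm:robust}, applied successively along the run, each remainder receives a small nonzero operand and $\|\theta\|_\infty=O(\sqrt\eps)$. In particular $\|\theta\|_\infty\leq\theta_0$. Since $f\asymp1$, its term is a constant times a product of units and their inverses. So $\hat f$ has bounded first and second derivatives, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\hat f-f|\leq C\eps+\sum_\rho\Big|\frac{\partial\hat f}{\partial\eta_\rho}(y,0)\Big|\,|\eta_\rho|.
\end{equation}
The sum is over the transcendental remainders. The term $C\eps$ contains the other first-order terms and all second-order terms.

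Consider $\rho=R_{\psi,N}(w)$. By Theorem~\ref{thm:robust}, $|\hat w-w|\leq C_1\sqrt\eps$ for a constant $C_1$. We distinguish two cases.
\begin{enumerate}
\item If $|w|\geq2C_1\sqrt\eps$, then $|\hat w|\geq|w|/2$, so $\eps|\hat w|^{1-N}=O(\eps|w|^{1-N})$.
\item Otherwise $|\hat w|\leq3C_1\sqrt\eps$, so $|\hat w|^N=O(\eps)$ because $N\geq2$.
\end{enumerate}
In both cases Theorem~\ref{thm:remainder} gives $|\eta_\rho|\leq C\eps|w|^{1-N}$.

The system is separated, and the nonzero elements of $\sum_r\real g_r$ are infinite. By Lemma~\ref{lm:separated}, there is a $\rat$-linear $\pi:\HH\to\rat$ with $\pi(a_\rho)=1$ that vanishes on $\sum_r\real g_r$, on $\real$, on all $h\prec a_\rho$, and on the other exponents (or angles) of the system. Take $\pi(\cdot)a_\rho$ as $\lambda$ if $a_\rho$ is an exponent and as $\mu$ otherwise, and let the remaining data be zero. The resulting derivation $D$ is admissible, and \eqref{eq:chain} has only one nonzero coefficient. Hence
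\[
\frac{\partial\hat f}{\partial\eta_\rho}(y,0)\,w^{1-N}\asymp Df\preceq\ko(f)
\]
by Theorem~\ref{thm:kappa}. Substituting this in \eqref{eq:taylor} proves the theorem.
\end{proof}

\subsection{Extending the Approximation to Arbitrary Growth}

Let $f\in K_k$ be nonzero, with $f\asymp b_1^{\alpha_1}\cdots b_k^{\alpha_k}$. Call an index $r$ \emph{regular} if $\alpha_r=0$, or if $\alpha_r\in\rat$ and $b_r$ is one of the $\ell_j$. Let $s(f)$ be the largest index that is not regular, and $s(f)=0$ if there is none.

\begin{theorem}\label{thm:growth}
If $s=s(f)\geq1$, there is an admissible $D$ with $\xi=0$, $\mu=0$ and $\lambda(\BB)=0$ such that $Df/f\sim g_s$. In particular $g_s\preceq\ko(f)$.
\end{theorem}

\begin{proof}
The germs $\ell_1,\dots,\ell_{l+1}$ are among the $g_r$, which have different orders. Since $s$ is not regular, $\alpha_sg_s$ is not a rational combination of them plus a germ $h\prec g_s$. So there is a $\rat$-linear $\pi:\HH\to\rat$ with $\pi(\alpha_sg_s)=1$ that vanishes on $\ell_1,\dots,\ell_{l+1}$ and on all $h\prec g_s$. Let $D$ have the data $(0,\pi(\cdot)g_s,0)$. It is admissible, and it vanishes on $\ell_0,\dots,\ell_{l+1}$.

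Suppose $r<s$ and $D$ vanishes on $K_{r-1}$. Then $Dg_r=0$ and $\lambda(\alpha g_r)=0$, so $Db_r^\alpha=0$ for all $\alpha\in\real$. The kernel of $D$ is a field that contains $\psi(h)$ for each of its infinitesimal elements $h$. Therefore it contains $K_r$. By induction, $D$ vanishes on $K_{s-1}$, and hence on $g_s$.

It follows that $Db_r^{\alpha_r}=0$ for $r\neq s$ and $Db_s^{\alpha_s}=g_sb_s^{\alpha_s}$. Write $f$ as a term of a system. All coefficients in \eqref{eq:chain} are bounded, since those of the remainders vanish. Theorem~\ref{thm:robust} then gives $Du/u\preceq1$ for every unit $u$. Thus $Df/f=g_s+O(1)$.
\end{proof}

\begin{theorem}\label{thm:local}
Every nonzero $f\in\HH$ has a program such that, for large $y$ and $0\leq\eps\,\ko(f)\leq c$, every $\eps$-run is defined and has a relative error of at most $C\eps\,\ko(f)$.
\end{theorem}

\begin{proof}
A logarithmic monomial $\mm$ is computed with a relative error $O(\eps)$ by logarithms, roots, inverses and products. If $D$ is admissible and $Dy=0$, then $D\ell_{j+1}=D\ell_j/\ell_j-\lambda(\ell_{j+1})$. By induction $D\ell_j\preceq\ell_j$, and so $D\mm/\mm\preceq1$.

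Choose a scale containing the given germ and put one further iterated logarithm in front of it (see Lemma~\ref{lm:scale}). Then $g_2=b_1$, and $\alpha_1=0$ in \eqref{eq:product} for the given germ and for $g_3,\dots,g_k$. We prove the theorem for all nonzero $f\in K_k$ with $\alpha_1\in\{0,1\}$, by induction on $s=s(f)$. For these germs $s\neq1$.
\begin{enumerate}
\item Suppose $s=0$. Then $f=\mm u$ with a logarithmic monomial $\mm$ and $u\asymp1$. By Theorem~\ref{thm:kappa}, $\ko(u)\asymp\ko(f)$. We apply Theorem~\ref{thm:unit} to $u$.
\item Suppose $s\geq2$. Put $\mm=b_1^{\alpha_1}\prod_{r>s}b_r^{\alpha_r}$ and $G=\ln|f/\mm|$, so that $f=\pm\mm e^G$. By \eqref{eq:product}, $G\in K_k$ and $G\asymp g_s\in K_{s-1}$. Thus the induction hypothesis applies to $G$. For every admissible $D$ with $Dy=0$, Theorems~\ref{thm:kappa} and~\ref{thm:growth} give
\[
DG=\frac{Df}{f}-\frac{D\mm}{\mm}-\lambda(G)\preceq\ko(f)+|G|\preceq\ko(f).
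\]
Hence $|G|\,\ko(G)\preceq\ko(f)$. The program for $G$ therefore has an absolute error $O(\eps\,\ko(f))$. When this is small, $\pm\mm e^G$ is computed with a relative error of the same order.\qedhere
\end{enumerate}
\end{proof}

\section{Optimal Rewriting on the Whole Domain}\label{sec:global}

\subsection{Matching Bounds}

\begin{theorem}\label{thm:main}
Let $E$ be an expression of grammar \eqref{eq:grammar}, with domain $U$ and extended condition number $\ks$.
\begin{enumerate}[i.]
\item There are a rewriting $P$ of $E$ and a constant $C$ such that, for all $x\in U$, $p\in\nat$ and
\[
q\geq\max\Big(p+\log_2\ks(x),\ \log_2\frac1{d(x)}\Big)+C,
\]
every run of $P$ on $x$ at working precision $q$ is defined and has an output of precision $p$.
\item For every rewriting $Q$ of $E$ there is a constant $C_Q$ such that, for all $x\in U$, all sufficiently large $p$ (depending on $x$) and
\[
q\leq p+\log_2\ks(x)-C_Q,
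\]
some run of $Q$ on $x$ at working precision $q$ has an output that does not have precision $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
i. It suffices to obtain a relative error $O(\eps\ks(x))$ whenever $\eps\ks(x)\leq c$ and $\eps\leq c\,d(x)$.

For each end, choose a rational cut point inside the neighbourhood on which Theorem~\ref{thm:local} and the estimates below hold. The program $P$ compares its input with the finite ends and the cut points. Since $\eps\leq c\,d(x)$, the comparisons with the ends are correct. A comparison with a cut point can be wrong only close to that point, where both alternatives are valid.

Between the two cut points of an interval of $U$, the program evaluates $E$ itself. The input then lies in a fixed compact subset of $U$. There the output is a smooth function of the input and the errors, so its relative error is $O(\eps)$.

Near an end, $P$ computes $y$ and applies Theorem~\ref{thm:local}. The computed value $\hat y$ belongs exactly to a point $\tilde x=x(1+O(\eps))$, and $\hat y/y=1+O(\eps/d(x))$. We have $d\asymp1$ at the ends $0$ and $\pm\infty$, and $d\asymp1/y$ at the others. We claim that $\ks=O(\ks(x))$ between $x$ and $\tilde x$. Regard $\ks$ as a germ $K(y)\geq1$ in $\HH$, and recall that all germs have limits.
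\begin{enumerate}
\item Suppose $K\preceq y^2$. Then $yK'/K$ is bounded, and the claim follows from $\hat y/y\in[\frac12,2]$.
\item Suppose $y^2\prec K$. Since $K^{-1/2}$ is bounded, its derivative is $o(1/y)$. Between $y$ and $\hat y$ it therefore changes by $O(\eps y)=O(\eps K\cdot K^{-1/2})$. This is at most half of its value if $c$ is small.
\end{enumerate}
By the claim, Theorem~\ref{thm:local} applies at $\hat y$ and gives $f(\tilde x)$ with a relative error $O(\eps\ks(x))$. Moreover, $|\ln(f(\tilde x)/f(x))|=O(\eps\ks(x))$ because $\kappa\leq\ks$.

ii. At an end where $\ks$ is unbounded, one of the derivations $x\frac{d}{dx}$ and $D_j$ satisfies $Df/f\asymp\ks$, and we apply Theorem~\ref{thm:lower}. Outside the resulting neighbourhoods, $\ks$ is bounded, and the error in the returned value alone can be $\eps$. So there is $c>0$ such that, for each $x\in U$ and all small $\eps$, some $\eps$-run has a relative error of at least $c\,\eps\ks(x)$. Take $\eps=2^{1-p}/(c\,\ks(x))$ and $C_Q=\log_2(2/c)$.
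\end{proof}

The term $\log_2(1/d(x))$ asks only that the working precision locate $x$ in its interval of $U$. It is not added to $p$, so for each $x$ the two bounds match once $p$ is large.

\subsection{Evaluation in One Pass}

\begin{corollary}\label{cor:onepass}
Let $J\subseteq U$ be closed in $\real\setminus\{0\}$. Then $E$ has a rewriting that works in one pass on $J$ if and only if $\ks$ is bounded on $J$.
\end{corollary}

\begin{proof}
The finitely many nonzero boundary points of $U$ have a positive distance from $J$. Hence $1/d$ is bounded on $J$, and both directions follow from Theorem~\ref{thm:main}.
\end{proof}

By Table~\ref{tab}, no rewriting of $x-\sin x$ or $e^x-1-x$ works in one pass on $(0,1]$, and no rewriting of $x^{\sqrt2}$ works in one pass on $[1,\infty)$.

The first two functions can of course be computed from a Taylor series whose length grows with $p$, which is how sine and cosine are treated in \cite{KG}. Our method also determines what such procedures add. Let an \emph{extended program} be a program that may use the transcendental remainders $R_{\psi,N}$, for operands in $(-\frac12,\frac12)$, as single operations.

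\begin{theorem}\label{thm:extended}
Consider an end at $0$ or $\pm\infty$. Some extended program computes $f$ and works in one pass on a neighbourhood of this end if and only if $f\asymp\mm$ for a logarithmic monomial $\mm$.
\end{theorem}

\begin{proof}
Suppose $f=\mm u$ with $u\asymp1$. Evaluate a system for $u$ using the new operations. Now $\|\theta\|_\infty=O(\eps)$, so the relative error is $O(\eps)$ by Theorem~\ref{thm:robust}. The error in $y$ also contributes $O(\eps)$, because $y\mm'/\mm$ and $yu'/u$ are bounded.

Otherwise $s(f)\geq1$, and we take $D$ from Theorem~\ref{thm:growth}. The proof of Theorem~\ref{thm:lower} applies to extended programs for this $D$. Indeed, a new operation has a bounded operand and a bounded result, and $L$, $\lambda$ and $\mu$ vanish on $\BB$, so its defect is zero. If its result is the zero germ, its operand is constant. Errors are therefore amplified by at least a constant times $g_s$, which is unbounded.
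\end{proof}

Thus adding these Taylor remainders repairs $x-\sin x$ near zero, but not $x^{\sqrt2}$ or $\exp\sqrt{\ln x}$ near infinity.

\subsection{Expressions in Two Variables}

The existence of an optimal rewriting does not extend to several variables. For a program $Q$ with two inputs, let $A_Q(x,z)$ be the upper limit, as $\eps\to0$, of $1/\eps$ times the supremum of the relative errors of its $\eps$-runs. An undefined run counts as an infinite error. In one variable, the proof of Theorem~\ref{thm:main} gives a rewriting $P$ with $A_P=O(A_Q)$ for every rewriting $Q$.

\begin{theorem}\label{thm:two}
Let $\chi(t)=(e^t-1)/t$, and consider $f(x,z)=\chi(z)-\chi(x)$ for $0<x<1$ and $2x<z<3x$. For every program $P$ that computes $f$ on this set there is another, $Q$, such that $A_P/A_Q$ is unbounded.
\end{theorem}

\begin{proof}
For $\sigma\in(2,3)$ put $f_\sigma(x)=f(x,\sigma x)$, so that $f_\sigma\asymp x$ at $0^+$. If $\sigma$ is irrational, the exponents $x$ and $\sigma x$ are separated and $D_1f_\sigma=-e^x$. If $\sigma$ is rational, $x$ alone is a basis and $D_1f_\sigma=e^{\sigma x}-e^x\asymp x$, so $\ks(f_\sigma)\asymp1$.

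Let $\Sigma$ be the set of $\sigma\in(2,3)$ for which $A_P(x,\sigma x)$ stays bounded as $x\to0^+$. Computing $\sigma x$ and then running $P$ is a program for $f_\sigma$, and for small $\eps$ its $\eps$-runs are $4\eps$-runs of $P$. By Theorem~\ref{thm:lower}, $\Sigma$ contains no irrational number. As $\Sigma$ is definable, it is finite by o-minimality.

Choose a rational $\sigma\in(2,3)\setminus\Sigma$. With $u=\sigma x$, $h=z-u$ and $\chi(0)=1$, we have
\[
f(x,z)=f_\sigma(x)+\frac hz\,\big(e^u\chi(h)-\chi(u)\big).
\]
Let $Q$ compute $f_\sigma$ by Theorem~\ref{thm:main}, and $\chi(t)$ as $(v-1)/\ln v$ with $v=e^t$, as in Theorem~\ref{thm:remainder}. On the line $z=\sigma x$, the computed $h$ is $O(\eps x)$ and the computed bracket is $O(x+\eps)$. The second summand is therefore $O(\eps x+\eps^2)$. Hence $A_Q(x,\sigma x)$ stays bounded as $x\to0^+$, whereas $A_P(x,\sigma x)$ does not.
\end{proof}

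\section{Related Work}\label{sec:related}

The starting point of this article is \cite{KG}, where the need for recomputation is argued from the condition number of each operation. Theorem~\ref{thm:main} replaces this, for the expressions of \eqref{eq:grammar}, by matching bounds for whole expressions and all their rewritings. Yadrov and Panchekha \cite{YP} compute sound precision assignments for the operations of a given expression. Zielinski and Hsu \cite{ZH} synthesize backward error bounds for a given program. Herbie \cite{Herbie} does change the expression, using rewrite rules, series and branches, but its search is heuristic and gives no optimality guarantee.

Demmel, Dumitriu and Holtz \cite{DDH} ask which polynomials can be evaluated accurately by finite programs in the standard error model; see also the survey \cite{DDHK}. Our notion of rewriting follows their requirements that a program be finite and be exact in the absence of errors. Their inputs are exact, and their operations and obstructions are algebraic. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} give sufficient conditions for a composition of stable algorithms to be stable. They do not determine the best decomposition of a given function.

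Several ingredients of our proofs are known. The scales of Section~\ref{sec:local} and the insertion procedure in Lemma~\ref{lm:scale} are adapted from Richardson, Salvy, Shackell and van der Hoeven \cite{RSSH}. The use of asymptotic expansions against large cancellations in exact real arithmetic is discussed by van der Hoeven \cite{vdH}. Lemma~\ref{lm:derivation} rests on Ax's theorem \cite{Ax}; it is close to Risch's structure theorem \cite{Risch} and to Kirby's extension of derivations in exponential fields \cite{Kirby}. Separated families are a form of the valuation bases of valued vector spaces. The accurate formulas for $e^h-1$ and $\ln(1+h)$ are classical and are usually attributed to Kahan \cite{Goldberg,Higham}. To our knowledge, the invariant $\ks$, the lower bound derived from it, and the rewriting that attains it are new.

\section{Conclusion}\label{sec:conclusion}

For elementary expressions in one variable with bounded arguments of sine and cosine, we have determined the smallest loss of precision of a rewriting up to an additive constant. Two things distinguish this from the analysis of single operations:
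\begin{itemize}
\item the loss is governed by $\ks$, which can be unbounded while the condition number is bounded;
\item one rewriting is optimal at all inputs simultaneously, which can fail in two variables.
\end{itemize}

The lower bound concerns finite programs whose operations guarantee only a relative error. It does not apply to programs that grow with the requested precision or that exploit the exactness of particular floating-point operations. The construction uses real constants and exact comparisons between them, and we have not bounded the size of the resulting program. Making it effective is a natural next step. Other open problems are to allow unbounded arguments of sine and cosine, and to characterize one-pass evaluation of elementary expressions in several variables.

\appendix
\section{Auxiliary Lemmas}\label{app}

We use the following case of Ax's theorem \cite{Ax}. Let $z_1,\dots,z_m$, where $m\geq1$, and nonzero $u_1,\dots,u_m$ belong to a differential field with field of constants $\complex$, and suppose $u_j'=z_j'u_j$. If the $z_j$ are $\rat$-linearly independent modulo $\complex$, then $\complex(z_1,\dots,z_m,u_1,\dots,u_m)$ has transcendence degree at least $m+1$ over $\complex$.

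\begin{lemma}\label{lm:derivation}
Let $\xi\in\HH$, and let $\lambda:\HH\to\HH$ and $\mu:\BB\to\HH$ be $\rat$-linear and zero on $\real$. There is a unique $\real$-linear derivation $D$ of $\HH$ with $Dx=\xi$ that satisfies \eqref{eq:rules}.
\end{lemma}

\begin{proof}
The rules \eqref{eq:rules}, together with the usual rules for the algebraic operations, assign an element of $\HH$ to every expression. This proves uniqueness. For existence, we must show that two expressions with the same germ receive the same element.

We work in the differential field $\HH[i]$, whose constants are $\complex$. For $z=a+ib$ with $a\in\HH$ and $b\in\BB$, we have $e^z\in\HH[i]$, and we put $\Lambda(z)=\lambda(a)+i\mu(b)$. List the sub-expressions of both expressions in an order of evaluation, and build a tower of fields starting from $\complex(x)$. For an algebraic operation, adjoin its value. For a transcendental operation, adjoin $z$ and $e^z$, where $z$ is its exponent or $i$ times its angle. The new field contains the value of the operation. One of $z$ and $e^z$ is algebraic over the previous field; for $z=i\arctan u$ this follows from $e^{2z}=(1+iu)/(1-iu)$.

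Let $m$ be the dimension, modulo $\complex$, of the $\rat$-span of the elements $z$ used so far. We show by induction that the current field has transcendence degree $m+1$ and carries a $\complex$-linear derivation $D$ into $\HH[i]$ with $Dx=\xi$ and
\begin{equation}\label{eq:complex}
De^z=e^z(Dz+\Lambda(z))
\end{equation}
for all these $z$. This is clear for $\complex(x)$, and derivations extend uniquely to algebraic extensions. For a new element $z$ there are two cases.
\begin{enumerate}
\item Suppose $nz=\sum_jn_jz_j+c_0$ with earlier elements $z_j$, integers $n\neq0$ and $n_j$, and $c_0\in\complex$. Then both $z$ and $e^z$ are algebraic over the previous field. The extension of $D$ satisfies \eqref{eq:complex} because $\Lambda$ is $\rat$-linear and zero on $\complex$.
\item Otherwise, Ax's theorem shows that the transcendence degree grows to $m+2$. One of $z$ and $e^z$ is algebraic over the previous field, so the other is transcendental. We may prescribe its derivative freely, and we do so according to \eqref{eq:complex}.
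\end{enumerate}
Equality \eqref{eq:complex} implies \eqref{eq:rules} at each listed operation. So both expressions receive the value of $D$ at their common germ.
\end{proof}

\begin{lemma}\label{lm:separated}
Let $a_1,\dots,a_m$ be separated, with $\rat$-span $V$.
\begin{enumerate}[i.]
\item For $a\in\HH\setminus V$ there is $v\in V$ for which $a'=a-v$ has the smallest order. If $a'\not\asymp1$, then $a_1,\dots,a_m,a'$ are separated.
\item For each $j$ there is a $\rat$-linear $\pi_j:\HH\to\rat$ with $\pi_j(a_j)=1$ that vanishes on the other $a_i$, on $\real$, and on all $h\prec a_j$. If all $a_i$ are infinitesimal, it can also be made to vanish on a given $\rat$-subspace $Z$ whose nonzero elements are infinite.
\end{enumerate}
Moreover, for every finite-dimensional $\rat$-subspace $X$ of $\HH$, the space $X+\real$ has a separated basis modulo $\real$.
\end{lemma}

\begin{proof}
i. Germs of different orders are linearly independent, so only finitely many orders occur in $V+\rat a$. For $\nu\in\rat\setminus\{0\}$ and $w\in V$, minimality gives $a'\preceq\nu a'+w$. Subtracting $\nu a'$ shows that also $w\preceq\nu a'+w$. Hence $\nu a'+w\asymp\max(|a'|,|w|)$.

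ii. We must show that $a_j$ is not in the subspace on which $\pi_j$ is to vanish. Otherwise $t-c_0-z\prec a_j$ for some $t=a_j-\sum_{i\neq j}\nu_ia_i$, $c_0\in\real$ and $z\in Z$, where $Z=0$ in the first assertion. If the $a_i$ are infinitesimal, then $z$ is bounded, so $z=0$ in both assertions. By separation, $t\succeq a_j$ and $t\not\asymp1$. Thus $t-c_0\succeq t\succeq a_j$, a contradiction.

For the last claim, take a basis of the infinitesimal elements of $X+\real$, followed by a basis of $X+\real$ modulo its bounded elements. Apply part i to these germs in turn. The first ones remain infinitesimal and the others remain infinite.
\end{proof}

\begin{lemma}\label{lm:leading}
Every nonzero $a\in K_r$ has the form $a=a_0b_r^\alpha(1+h)$, where $a_0\in K_{r-1}$, $\alpha\in\real$, and $h\in K_r$ is $r$-small. If $a\preceq b_r^\gamma$ for every $\gamma>0$, then $a$ is the sum of an element of $K_{r-1}$ and an $r$-small element of $K_r$.
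\end{lemma}

\begin{proof}
By induction on $r$, equality \eqref{eq:product} holds in $K_{r-1}$. So every nonzero $a_0\in K_{r-1}$ satisfies $\ln|a_0|\prec g_r$. Call a germ $a_0b_r^{-\gamma}$ with $a_0\in K_{r-1}$ and $\gamma>0$ an \emph{atom}. Atoms are $r$-small. Let $\mathcal A$ be the set of germs $b_r^\beta\Phi(z_1,\dots,z_n)$, where $\beta\in\real$, $\Phi$ is a convergent real power series and the $z_i=c_ib_r^{-\gamma_i}$ are atoms. This is a ring that contains $K_{r-1}$ and the powers of $b_r$.

Consider a nonzero element of $\mathcal A$. Give the $i$-th variable the weight $\gamma_i$. Only finitely many monomials have a weight below any given bound. Write $\Phi=\sum_\gamma\Phi_\gamma$ with polynomials $\Phi_\gamma$ of weight $\gamma$, so that
\[
\Phi(z)=\sum_\gamma\Phi_\gamma(c_1,\dots,c_n)\,b_r^{-\gamma}
\]
for large $y$. The $c_i$ are analytic on a common half-line. If all coefficients were zero as germs, they would vanish on that half-line, and $\Phi(z)$ would be zero. Let $\gamma$ be the least weight with a nonzero coefficient $a_0\in K_{r-1}$.

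The monomials of weight greater than $\gamma$ generate a finitely generated ideal. Their contribution is therefore a finite sum of germs $z^\nu\Psi_\nu(z)$, with monomials $z^\nu$ of weight greater than $\gamma$ and convergent series $\Psi_\nu$. Each $z^\nu/(a_0b_r^{-\gamma})$ is an atom. Our element thus equals $a_0b_r^{\beta-\gamma}(1+h)$, where $h$ is a convergent series in atoms without constant term.

It follows that $\mathcal A$ is a field. Its nonzero $r$-small elements are those with $\beta-\gamma<0$, so they are series in atoms without constant term. Applying a basic function to them gives elements of $\mathcal A$. Hence $K_r\subseteq\mathcal A$. For $a\in K_r$ we have $h=a/(a_0b_r^\alpha)-1\in K_r$, which proves the first claim. In the second claim $\alpha\leq0$. Either $\alpha<0$ and $a$ is $r$-small, or $a=a_0+a_0h$.
\end{proof}

\begin{lemma}\label{lm:scale}
A scale remains a scale if we put $\ell_{l+1}$ in front of it. It also remains a scale if we insert $e^g$ after $b_r$, where $g\in K_r$ is positive, $g_r\prec g$, and $g\prec g_{r+1}$ if $r<k$. Every element of $\HH$ lies in the last field of some scale.
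\end{lemma}

\begin{proof}
Under both enlargements, the field attached to each old member of the scale can only grow. This gives the first two claims.

The field of the scale $(y)$ contains $x$ and the constants. It suffices to show that, for $a\in K_k$, the result of each operation on $a$ lies in the last field of an enlarged scale. Roots reduce to logarithms and exponentials.
\begin{enumerate}
\item By \eqref{eq:product}, $\ln a=\ln c_0+\sum_r\alpha_rg_r+\sum_r\ln(1+h_r)$. It is enough to put $g_1=\ell_{l+1}$ in front.
\item If $a$ is bounded, Lemma~\ref{lm:leading} gives $a=c_0+\sum_rh_r$ with $c_0\in\real$ and $r$-small $h_r\in K_r$. The addition formulas show that $e^a$, $\sin a$ and $\cos a$ lie in $K_k$, since $\sin h_r$ and $\cos h_r$ are rational in $\tan(h_r/2)$.
\item Consider $e^a$ in general. While $a\asymp g_r$ for some $r\geq2$, replace $a$ by $a-\alpha g_r\prec g_r$, where $\alpha=\lim a/g_r$. This divides $e^a$ by $b_r^\alpha$ and stops after finitely many steps. If the remaining $a$ is bounded, we are done. Otherwise $a\succ g_1$ by \eqref{eq:product}. Take the largest $r$ with $g_r\prec a$; then $a\prec g_{r+1}$ if $r<k$. By Lemma~\ref{lm:leading}, $a=a_0+\sum_{i>r}h_i$ with $a_0\in K_r$ and $i$-small $h_i\in K_i$. We insert $e^{|a_0|}$ after $b_r$.
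\item For $\arctan a$ we may assume that $a$ is bounded, because otherwise $\arctan a=\pm\pi/2-\arctan(1/a)$. If $a\in K_r$, write $a=a_0+h$ with a bounded $a_0\in K_{r-1}$ and an $r$-small $h\in K_r$. Then
\[
\arctan a=\arctan a_0+\arctan\frac{h}{1+aa_0},
\]
and induction on $r$ shows that $\arctan a\in K_r$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
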